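\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\bd{\pmb{d}}
\def\bp{\pmb{p}}
\def\bu{\pmb{u}}
\def\bv{\pmb{v}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\ii{\mathrm{i}}
\def\HH{\mathrm{H}}
\def\T{\mathrm{T}}
\def\F{\mathrm{F}}
\def\Ce{C_{\rm eig}}
\def\Cp{C_{\rm pol}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Simultaneous Approximations of Nested Eigenspaces and Truncated Polar Factors: The Sharp Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

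\begin{document}
\maketitle

\begin{abstract}
Let $H$ be Hermitian with a gap after its $k$th largest eigenvalue. The trace error of a $k$-dimensional trial subspace bounds the gap-weighted squared Frobenius error of each of its $k$ nested Ritz subspaces. We determine how far these bounds can be merged into one bound on their sum. In the worst case the best constant is $\gamma\log k+O(1)$, where $\gamma=0.2306\ldots$. For each individual $H$, it is within absolute factors of one plus an entropy of the eigenvalue gaps. Both results also hold for the truncated polar factors of a full-rank $B\in\bbC^{n\times k}$ with $n>k$, for orthonormal approximations $P$ with $P^{\HH}B\succ0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how much the error in a matrix trace can reveal about an approximate top eigenspace or an approximate orthonormal polar factor. We start from the two error bounds in Li \cite{li26}, construct examples that limit how far they can be strengthened, and prove matching upper bounds.

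Let $H\in\bbC^{n\times n}$ be Hermitian with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$, orthonormal eigenvectors $\bu_1,\ldots,\bu_n$, and gaps $g_j=\lambda_j-\lambda_{j+1}$. Fix $k<n$ with $g_k>0$. Every $k$-dimensional subspace has a \emph{Ritz basis}, that is, an orthonormal basis $P=[\bp_1,\ldots,\bp_k]$ with $P^{\HH}HP=\diag(\mu_1,\ldots,\mu_k)$ and $\mu_1\ge\cdots\ge\mu_k$. Its trace error is $\eta=\sum_{j=1}^k(\lambda_j-\mu_j)$. Let $\Theta_j$ be the diagonal matrix of canonical angles between the span of $\bp_1,\ldots,\bp_j$ and that of $\bu_1,\ldots,\bu_j$. The upper bound in \cite[Theorem~3.1]{li26}, applied to the first $j$ columns of $P$, gives
\begin{equation}\label{eq:single}
g_j\|\sin\Theta_j\|_{\F}^2\le\eta\quad\mbox{for $1\le j\le k$}.
\end{equation}
Each of these inequalities is sharp on its own when $g_j>0$.\footnote{Start from $\bp_l=\bu_l$ and set $\bp_j=\bu_{j+1}$. If $j<k$, let $\bp_{j+1}$ be a unit combination of $\bu_j$ and $\bu_{k+1}$ with Rayleigh quotient $\lambda_{j+1}$. Then $\eta=g_j$ and $\|\sin\Theta_j\|_{\F}=1$.}
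However, they use the same $\eta$ $k$ times, which suggests the stronger bound
\begin{equation}\label{eq:sum}
\cS:=\sum_{j=1}^kg_j\|\sin\Theta_j\|_{\F}^2\le C\eta .
\end{equation}
Let $\Ce(H)$ be the least $C$ for which \eqref{eq:sum} holds for all Ritz bases. From \eqref{eq:single} and its sharpness we only get $1\le\Ce(H)\le k$.

The true size of $\Ce(H)$ is governed by the constant
\[
\gamma=\max_{0<t<1}\frac{\sin^2\pi t}{\pi^2t}=0.2306\ldots,
\]
attained at $t=\alpha=0.3710\ldots$, and by the largest entropy of a window of consecutive gaps,
\begin{equation}\label{eq:h}
h=\max_{1\le j_1\le j_2\le k}\ \sum_{j=j_1}^{j_2}\frac{g_j}{L}\log\frac{L}{g_j},
\qquad L=g_{j_1}+\cdots+g_{j_2}.
\end{equation}
Windows with $L=0$ are omitted, and zero gaps contribute nothing. We will prove that, for every such $H$ and with an absolute constant $c$,
\begin{equation}\label{eq:main}
\max\{1,\gamma h-4\}\le\Ce(H)\le\min\{\gamma\log k+9,\ c(1+h)\}.
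\end{equation}
Equal gaps have $h=\log k$, and the spectrum $\lambda_j=-j^2$ has $h\ge\log(k/2)$. In both cases $\Ce(H)=\gamma\log k+O(1)$. Thus the factor $k$ can be lowered to a logarithm but no further, and the coefficient $\gamma$ is exact. By contrast, the gaps $g_j=2^{-j}$ have $h\le\log4$, and the constant stays bounded. We obtain the same results for polar factors. We also show that \eqref{eq:sum} holds with an absolute constant if only the largest angle in each $\Theta_j$ is counted.

The single-subspace bound \eqref{eq:single} goes back to \cite{kove}; see also \cite[Chapter~3]{wein} and \cite{li04}. Refinements relating angles, Ritz values and residuals are in \cite{knar,naka,ovtc}. We have not found \eqref{eq:sum} treated in this literature. The mechanism behind our examples is Anderson's orthogonality catastrophe \cite{ande}, in which a phase shift $\delta$ makes the squared distance between two spectral subspaces grow logarithmically with coefficient $\pi^{-2}\sin^2\delta$. Rigorous results for Schr\"odinger operators at a fixed energy are in \cite{gekm,kuos}. A related failure is known in operator theory: a H\"older function of order $1/2$ need not turn a trace class difference into a Hilbert--Schmidt one \cite{alpe}. The sum in \eqref{eq:h} is a local form of the Beurling--Carleson entropy \cite{carl}. Our contributions are examples for every prescribed matrix and upper bounds that identify both $\gamma$ and $h$.

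Section~\ref{sec:pairs} develops estimates for two Hermitian matrices whose difference is semidefinite. They are applied to eigenspaces in section~\ref{sec:eig} and to polar factors in section~\ref{sec:pol}. Section~\ref{sec:concl} records what remains open.

{\bf Notation.}
$\STM{k}{n}$ is the set of complex $n\times k$ matrices with orthonormal columns. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. We write $|X|=(X^{\HH}X)^{1/2}$ and $\Im X=(X-X^{\HH})/(2\ii)$, and $t^{\pm}=\max\{\pm t,0\}$ for real $t$. Logarithms are natural. Throughout, $z=x+\ii y$ with $y>0$, and for bounded measurable $f:\bbR\to\bbR$,
\[
\omega_f(z)=\int_{\bbR}\frac{y\,f(t)}{(t-x)^2+y^2}\,dt
\]
is $\pi$ times the Poisson integral of $f$.

\section{Ordered Pairs of Hermitian Matrices}\label{sec:pairs}

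Both problems will be reduced to the following setting. Let $\lambda_1\ge\cdots\ge\lambda_k>\lambda_{k+1}=0$, with gaps $g_j$, gap intervals $\cG_j=(\lambda_{j+1},\lambda_j)$, and entropy $h$ as in \eqref{eq:h}. Let $\mu_1\ge\cdots\ge\mu_k$, and put $\Lambda=\diag(\lambda_1,\ldots,\lambda_k)$ and $M=\diag(\mu_1,\ldots,\mu_k)$. For a unitary $W=[w_{il}]$, we call $(\Lambda,M,W)$ an \emph{ordered triple} if
\[
\Lambda\succeq WMW^{\HH}.
\]
Then $\lambda_l\ge\mu_l$ for all $l$. Put $\eta=\tr(\Lambda-M)$. Both $\Lambda W-WM$ and $W(\Lambda-M)$ have trace norm $\eta$, so
\begin{equation}\label{eq:comm}
\|\Lambda W-W\Lambda\|_{\tr}\le2\eta .
\end{equation}

Let $W_j$ be the block of $W$ in rows $1,\ldots,j$ and columns $j+1,\ldots,k$; the empty block $W_k$ has norm zero. Since $[|w_{il}|^2]$ is doubly stochastic, $\sum_{i,l}|w_{il}|^2(\lambda_i-\lambda_l)=0$. Hence
\begin{equation}\label{eq:Q}
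\cQ:=\sum_{j=1}^kg_j\|W_j\|_{\F}^2
=\sum_{i<l}|w_{il}|^2(\lambda_i-\lambda_l)
=\sum_{l<i}|w_{il}|^2(\lambda_l-\lambda_i).
\end{equation}
Averaging the last two sums and using the triangle inequality, we get
\begin{equation}\label{eq:QD}
|\cQ-\cD|\le\frac{\eta}2,\qquad\mbox{where}\quad
\cD:=\frac12\sum_{i,l}|w_{il}|^2|\lambda_i-\mu_l| .
\end{equation}

We will estimate $\cD$ through an integral formula. For $s,t\in\bbR$, the convolution rule for Poisson kernels reads
\begin{equation}\label{eq:conv}
\int_{\bbR}\frac{y}{|s-z|^2}\,\frac{y}{|t-z|^2}\,dx=\frac{2\pi y}{(s-t)^2+4y^2}.
\end{equation}
Therefore the kernel
\[
K_z(s,t)=y^2\left|\frac1{s-z}-\frac1{t-z}\right|^2=\frac{y^2(s-t)^2}{|s-z|^2|t-z|^2}
\]
satisfies $\iint_{y>0}K_z(s,t)\,dx\,dy/y=\frac{\pi^2}2|s-t|$, and so
\begin{equation}\label{eq:Dint}
\cD=\frac1{\pi^2}\iint_{y>0}\psi(z)\,\frac{dx\,dy}y,\qquad\mbox{where}\quad
\psi(z):=\sum_{i,l}|w_{il}|^2K_z(\lambda_i,\mu_l).
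\end{equation}
Finally, let
\[
\xi(t)=\#\{l:\mu_l\le t<\lambda_l\}
\]
be Krein's spectral shift function \cite{krei}. Its integral is $\eta$. The first lemma bounds $\psi$ in terms of $\xi$ alone. Its proof combines Krein's perturbation determinant with the phases of a sectorial matrix, for which see \cite{wckq}.

\begin{lemma}\label{lm:phase}
For every ordered triple,
\[
\psi(z)\le\pi\gamma\,\omega_\xi(z)\quad\mbox{and}\quad\psi(z)\le\omega_{\sqrt\xi}(z)^2 .
\]
If $\Lambda-WMW^{\HH}$ has rank one, then $\psi(z)=\sin^2\omega_\xi(z)$.
\end{lemma}

\begin{proof}
Write $A=WMW^{\HH}$ and $\Lambda=A+GG^{\HH}$, where $G\in\bbC^{k\times r}$ has rank $r$. The case $r=0$ is trivial. For $\zeta$ in the upper half-plane let
\[
J(\zeta)=I+G^{\HH}(A-\zeta I)^{-1}G,\quad\mbox{so that}\quad
J(\zeta)^{-1}=I-G^{\HH}(\Lambda-\zeta I)^{-1}G .
\]
We have $\Im J(z)=yG^{\HH}|A-zI|^{-2}G\succ0$ and $-\Im J(z)^{-1}=yG^{\HH}|\Lambda-zI|^{-2}G$. The resolvent identity gives
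\begin{align*}
\psi(z)&=y^2\|(\Lambda-zI)^{-1}-(A-zI)^{-1}\|_{\F}^2\\
&=y^2\|(\Lambda-zI)^{-1}GG^{\HH}(A-zI)^{-1}\|_{\F}^2
=-\tr\big(\Im[J(z)^{-1}]\,\Im J(z)\big).
\end{align*}
Fix $z$. Because $\Im J(z)\succ0$, one congruence diagonalizes both the Hermitian and the skew-Hermitian part of $J(z)$. After scaling, we obtain a nonsingular $T$ with
\[
T^{\HH}J(z)T=\diag(e^{\ii\phi_1},\ldots,e^{\ii\phi_r}),\qquad\pi>\phi_1\ge\cdots\ge\phi_r>0 .
\]
Substitution yields
\begin{equation}\label{eq:psi}
\psi(z)=\sum_{m=1}^r\sin^2\phi_m .
\end{equation}

Next we claim that
\begin{equation}\label{eq:major}
\phi_1+\cdots+\phi_m\le\omega_{\min\{\xi,m\}}(z)\quad(1\le m\le r),
\qquad
\phi_1+\cdots+\phi_r=\omega_\xi(z).
\end{equation}
Let $Z\in\STM{m}{r}$ have the same column space as the first $m$ columns of $T$, and let $\nu_1\ge\cdots\ge\nu_k$ be the eigenvalues of $A+GZZ^{\HH}G^{\HH}$. This matrix lies between $A$ and $\Lambda$ and differs from $A$ by a matrix of rank $m$. Thus $\xi_m(t):=\#\{l:\mu_l\le t<\nu_l\}$ is at most $\min\{\xi(t),m\}$, and $\xi_r=\xi$. Also
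\begin{equation}\label{eq:det}
\det\big(Z^{\HH}J(\zeta)Z\big)=\prod_{l=1}^k\frac{\nu_l-\zeta}{\mu_l-\zeta}
=\exp\int_{\bbR}\frac{\xi_m(t)}{t-\zeta}\,dt .
\end{equation}
If $\Im X\succ0$, the eigenvalues of $X$ have arguments in $(0,\pi)$. Their sum $\vartheta(X)$ is a continuous branch of $\arg\det X$. It is invariant under congruence, because congruence multiplies the determinant by a positive number and the nonsingular complex matrices form a connected set. Hence $\vartheta(Z^{\HH}J(z)Z)=\phi_1+\cdots+\phi_m$. On the other hand, $\vartheta(Z^{\HH}J(\zeta)Z)$ and $\omega_{\xi_m}(\zeta)$ are continuous arguments of \eqref{eq:det} on the upper half-plane, and both tend to $0$ as $\zeta\to\ii\infty$. They are therefore equal, which proves \eqref{eq:major}.

The rank-one formula follows from \eqref{eq:psi} and \eqref{eq:major}. So does the first inequality, since $\sin^2\phi\le\pi\gamma\phi$ on $[0,\pi]$. For the second, let $\chi_m$ be the indicator of $\{\xi\ge m\}$. By \eqref{eq:major}, the vector $(\phi_m)_m$ is weakly majorized by $(\omega_{\chi_m}(z))_m$. The vector $(\chi_m(t))_m$ has Euclidean length $\sqrt{\xi(t)}$, so Minkowski's integral inequality gives
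\[
\psi(z)\le\sum_m\phi_m^2\le\sum_m\omega_{\chi_m}(z)^2\le\omega_{\sqrt\xi}(z)^2 . \qedhere
\]
\end{proof}

We also need a classical embedding theorem.

\begin{lemma}[Carleson; see {\cite[Chapter~I, \S5]{garn}}]\label{lm:carleson}
Let $\rho$ be a positive measure on the upper half-plane with $\rho(\cI\times(0,|\cI|))\le N|\cI|$ for every bounded interval $\cI$. Then $\iint\omega_f^2\,d\rho\le c_0N\int f^2$ for all real $f\in L^2(\bbR)$, where $c_0$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lm:upper}
Every ordered triple satisfies
\begin{enumerate}[{\rm (a)}]
\item $\cQ\le(\gamma\log k+1.11)\,\eta$;
\item $\cQ\le16c_0(h+2)\,\eta$;
\item $\sum_{j=1}^kg_j\|W_j\|_2^2\le8\pi\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\eta=0$, then $\cQ=0$ by \eqref{eq:comm} and all three items hold. Assume $\eta>0$.

For item (a), we have
\[
\int_{\bbR}\psi(z)\,dx\le\min\Big\{2\pi ky,\ \pi^2\gamma\eta,\ \frac{\pi\eta^2}{2y}\Big\}.
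\]
The first bound follows from \eqref{eq:conv} and $\sum|w_{il}|^2=k$. The second follows from Lemma~\ref{lm:phase} and $\int\omega_\xi\,dx=\pi\eta$. For the third, $\xi$ is integer-valued, so $\psi\le\omega_{\sqrt\xi}^2\le\omega_\xi^2$, and \eqref{eq:conv} is at most $\pi/(2y)$. Use the three bounds in \eqref{eq:Dint} in this order, switching at $y=\pi\gamma\eta/(2k)$ and $y=\eta/(2\pi\gamma)$. The result is
\[
\cD\le\gamma\eta\Big(1+\log\frac{k}{(\pi\gamma)^2}+1\Big)\le(\gamma\log k+0.61)\,\eta ,
\]
and item (a) follows from \eqref{eq:QD}.

For item (b), put $\widetilde\psi(z)=\sum_{i,l}|w_{il}|^2K_z(\lambda_i,\lambda_l)$. The triple $(\Lambda,M,I)$ is also ordered and has the same $\xi$. The triangle inequality and Lemma~\ref{lm:phase}, applied to both triples, give
\[
\widetilde\psi(z)^{1/2}\le\psi(z)^{1/2}+\Big[\sum_lK_z(\lambda_l,\mu_l)\Big]^{1/2}\le2\,\omega_{\sqrt\xi}(z).
\]
If $x\in\cG_j$ and $i\le j<l$, then $\Delta=\lambda_i-\lambda_l\ge g_j$ and
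\[
\int_{g_j}^\infty K_z(\lambda_i,\lambda_l)\,\frac{dy}y\ge\int_\Delta^\infty\frac{y\Delta^2}{(\Delta^2+y^2)^2}\,dy=\frac14 .
\]
Multiply by $|w_{il}|^2$, sum over $i\le j<l$, integrate over $x\in\cG_j$, and sum over $j$. We obtain
\[
\cQ\le4\iint\widetilde\psi\,d\rho\le16\iint\omega_{\sqrt\xi}^2\,d\rho,
\]
where $\rho$ is the restriction of $dx\,dy/y$ to $\bigcup_j\cG_j\times(g_j,\infty)$. For an interval $\cI$ of length $\ell$,
\[
\rho(\cI\times(0,\ell))=\sum_{j:\,g_j>0}|\cG_j\cap\cI|\,\big[\log(\ell/g_j)\big]^+ .
\]
The gaps contained in $\cI$ form a window of total length $L\le\ell$. They contribute at most $Lh+L\log(\ell/L)\le\ell h+\ell/e$. At most two other gaps meet $\cI$, and each contributes at most $\ell/e$. Thus Lemma~\ref{lm:carleson} applies with $N=h+2$ and $f=\sqrt\xi$, proving item (b).

For item (c), let $V=\Lambda W-W\Lambda$, and let $a_i$ and $b_l$ be the diagonal entries of $|V^{\HH}|$ and $|V|$. The SVD of $V$, the Cauchy--Schwarz inequality and \eqref{eq:comm} give
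\[
|\lambda_i-\lambda_l|\,|w_{il}|\le\sqrt{a_ib_l},\qquad\sum_ia_i=\sum_lb_l\le2\eta .
\]
Introduce the one-sided maximal functions
\[
m_+(x)=\sup_{s>0}\frac1s\sum_{x<\lambda_i\le x+s}a_i,\qquad
m_-(x)=\sup_{s>0}\frac1s\sum_{x-s\le\lambda_l<x}b_l .
\]
By F.~Riesz's one-sided maximal inequality, each set $\{m_\pm>\tau\}$ has measure at most $2\eta/\tau$.

Fix $x\in\cG_j$. For $i\le j<l$ put $s_i=\lambda_i-x$ and $t_l=x-\lambda_l$, so that $|w_{il}|\le\sqrt{a_ib_l}/(s_i+t_l)$. Every nonnegative decreasing $f$ on $(0,\infty)$ satisfies $\sum_{l>j}b_lf(t_l)\le m_-(x)\int_0^\infty f$, as one sees by integrating over its level sets. Hence
\[
\sum_{l>j}|w_{il}|\sqrt{\frac{b_l}{t_l}}
\le\sqrt{a_i}\;m_-(x)\int_0^\infty\frac{dt}{(s_i+t)\sqrt t}
=\pi m_-(x)\sqrt{\frac{a_i}{s_i}} .
\]
The same estimate holds with rows and columns interchanged and $m_+$ in place of $m_-$. Rows with $a_i=0$ and columns with $b_l=0$ vanish and may be deleted. Schur's test now gives $\|W_j\|_2\le\pi\sqrt{m_+(x)m_-(x)}$. Consequently, the gaps with $\|W_j\|_2>t$ have total length at most $4\pi\eta/t$. Since $\|W_j\|_2\le1$,
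\[
\sum_jg_j\|W_j\|_2^2\le\int_0^12t\cdot\frac{4\pi\eta}t\,dt=8\pi\eta . \qedhere
\]
\end{proof}

We turn to the examples. Choose a window $j_1,\ldots,j_2$ attaining $h$, and let $\cI=(\lambda_{j_2+1},\lambda_{j_1})$, of length $L$. Lower each eigenvalue in the window by the fraction $\alpha$ of the gap below it:
\begin{equation}\label{eq:mu}
\mu_j=\begin{cases}\lambda_j-\alpha g_j,&j_1\le j\le j_2,\\ \lambda_j,&\mbox{otherwise.}\end{cases}
\end{equation}
Then $\eta=\alpha L$, $\mu_j\ge\lambda_{j+1}$ for all $j$, and $\mu_k>0$. The nondegenerate intervals $[\mu_j,\lambda_j]$ are disjoint, so the rational function $\prod_j(\zeta-\mu_j)/(\zeta-\lambda_j)$ has simple poles with positive residues. It can therefore be written as
\[
1+\sum_{j=1}^k\frac{v_j^2}{\zeta-\lambda_j}=\frac{\det(\zeta I-\Lambda+\bv\bv^{\T})}{\det(\zeta I-\Lambda)},
\qquad 0\ne\bv\in\bbR^k .
\]
Thus there is a real orthogonal $W$ with
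\begin{equation}\label{eq:rank1}
\Lambda-\bv\bv^{\T}=WMW^{\T}.
\end{equation}
The next lemma estimates the integral \eqref{eq:Dint} for this triple. It allows $\xi$ to be changed outside $\cI$, which will be needed for polar factors.

\begin{lemma}\label{lm:lower}
Let the $\mu_j$ be given by \eqref{eq:mu}. If $f=\xi$ on $\cI$ and $|f|\le1$ on $\bbR$, then
\[
\frac1{\pi^2}\iint_{\cI\times(0,\infty)}\sin^2\omega_f(z)\,\frac{dx\,dy}y\ge(\gamma h-3)\,\eta .
\]
\end{lemma}

\begin{proof}
In this proof $j$ runs over the nonzero gaps in the window. The region $\Omega=\bigcup_j\cG_j\times(g_j,L)$ has measure $Lh$ with respect to $dx\,dy/y$. We will show that
\begin{equation}\label{eq:dev}
\iint_\Omega|\omega_f-\pi\alpha|\,\frac{dx\,dy}y\le\Big(2\pi+\frac{17}4\Big)L .
\end{equation}
This suffices. Indeed, $\sin^2$ is $1$-Lipschitz and $\eta=\alpha L$, so the quantity in the lemma is then at least
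\[
\frac{\sin^2\pi\alpha}{\pi^2}\,Lh-\frac{2\pi+17/4}{\pi^2}\,L
=\Big(\gamma h-\frac{2\pi+17/4}{\pi^2\alpha}\Big)\eta\ge(\gamma h-3)\,\eta .
\]

We first record that any interval $\cG$ of length $\ell$ satisfies
\begin{equation}\label{eq:leak}
\int_{\cG}\int_{\bbR\setminus\cG}\int_0^\ell\frac{dy\,dt\,dx}{(t-x)^2+y^2}
\le2\int_0^\infty\min\{s,\ell\}\min\Big\{\frac{\pi}{2s},\frac{\ell}{s^2}\Big\}\,ds\le(\pi+2)\ell .
\end{equation}
Now $\omega_f-\pi\alpha=\omega_{f-\alpha}$. Split $f-\alpha=f_0+\sum_jf_j$ almost everywhere, where $f_0$ is its restriction to $\bbR\setminus\cI$ and $f_j$ its restriction to $\cG_j$. We bound the contribution of each piece to \eqref{eq:dev}.

Since $|f_0|\le1+\alpha$, the contribution of $f_0$ is at most $(1+\alpha)(\pi+2)L$, by \eqref{eq:leak}.

At points of $\Omega$ with $y\le g_j$ we have $x\notin\cG_j$. Since $|f_j|\le1-\alpha$, the contribution of $f_j$ over these points is at most $(1-\alpha)(\pi+2)g_j$, again by \eqref{eq:leak}.

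For $y>g_j$ we use that $f_j$ has mean zero. It is the derivative of a piecewise linear function that vanishes outside $\cG_j$ and has $L^1$-norm $\alpha(1-\alpha)g_j^2/2\le g_j^2/8$. The function $t\mapsto y/(t^2+y^2)$ has total variation $2/y$. Integration by parts gives $\int|\omega_{f_j}(z)|\,dx\le g_j^2/(4y)$, so this range contributes at most $g_j/4$.

Adding the contributions and using $\sum_jg_j=L$ proves \eqref{eq:dev}.
\end{proof}

\section{Nested Extremal Eigenspaces}\label{sec:eig}

This section proves \eqref{eq:main}, in the notation of the introduction. To pass from a Ritz basis to an ordered triple, we need the following inequality.

\begin{lemma}[Powers--St\o rmer \cite{post}]\label{lm:ps}
If $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|_{\F}^2\le\|X-Y\|_{\tr}$.
\end{lemma}

\begin{theorem}\label{thm:eig}
Let $H\in\bbC^{n\times n}$ be Hermitian, let $1\le k<n$, and suppose $\lambda_k>\lambda_{k+1}$.
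\begin{enumerate}[{\rm (a)}]
\item There is a Ritz basis $P\in\STM{k}{n}$, with columns in the span of $\bu_1,\ldots,\bu_{k+1}$ and with $\eta>0$, such that
\[
\sum_{j=1}^kg_j\|\sin\Theta_j\|_{\F}^2\ge(\gamma h-4)\,\eta .
\]
\item Every Ritz basis $P\in\STM{k}{n}$ satisfies, with an absolute constant $c$,
\[
\sum_{j=1}^kg_j\|\sin\Theta_j\|_{\F}^2\le\min\{\gamma\log k+9,\ c(1+h)\}\,\eta .
\]
\item Every Ritz basis $P\in\STM{k}{n}$ satisfies, with $g_0=\infty$,
\[
\sum_{j=1}^kg_j\|\sin\Theta_j\|_2^2\le42\,\eta,\qquad
\sum_{j=1}^k\min\{g_{j-1},g_j\}\sin^2\angle(\bp_j,\bu_j)\le84\,\eta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Shift $H$ so that $\lambda_{k+1}=0$, and let $P_*=[\bu_1,\ldots,\bu_k]$. For any Ritz basis put $x_{il}=\bu_i^{\HH}\bp_l$. Then $\|\sin\Theta_j\|_{\F}^2=\sum_{l\le j<i\le n}|x_{il}|^2$, and summing over $j$ gives
\begin{equation}\label{eq:S}
\cS=\sum_{i=1}^n\sum_{l=1}^k|x_{il}|^2(\lambda_l-\lambda_i^+)^+ .
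\end{equation}

For item (a), take $M$, $\bv$ and $W$ from \eqref{eq:mu} and \eqref{eq:rank1}, and put $X=\Lambda^{-1/2}WM^{1/2}$. Then $I-XX^{\HH}=\Lambda^{-1/2}\bv\bv^{\T}\Lambda^{-1/2}$. As $X$ is square, $I-X^{\HH}X$ has the same eigenvalues, so it equals $\bd\bd^{\HH}$ for some vector $\bd$. Define
\[
P=P_*X+\bu_{k+1}\bd^{\HH}.
\]
We have $P^{\HH}P=I$ and $P^{\HH}HP=X^{\HH}\Lambda X=M$, so $P$ is a Ritz basis with trace error $\eta=\alpha L$. For $l<i\le k$ we have $\mu_l\ge\lambda_i$, whence $|x_{il}|^2=|w_{il}|^2\mu_l/\lambda_i\ge|w_{il}|^2$. Comparing \eqref{eq:S} with \eqref{eq:Q} gives $\cS\ge\cQ$. By \eqref{eq:Dint}, the rank-one case of Lemma~\ref{lm:phase}, and Lemma~\ref{lm:lower} with $f=\xi$, we have $\cD\ge(\gamma h-3)\eta$. Item (a) now follows from \eqref{eq:QD}.

For items (b) and (c), let $P$ be any Ritz basis, and put $M=P^{\HH}HP$, $X=P_*^{\HH}P$ and $T=\Lambda^{1/2}X$. Since $\|X\|_2\le1$ and $P_*\Lambda P_*^{\HH}\succeq H$, we have $TT^{\HH}\preceq\Lambda$ and $T^{\HH}T\succeq M$. Take a polar decomposition $T=(TT^{\HH})^{1/2}W$ with $W$ unitary. Then
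\[
\Lambda\succeq TT^{\HH}=W(T^{\HH}T)W^{\HH}\succeq WMW^{\HH}.
\]
Thus $(\Lambda,M,W)$ is an ordered triple with the same $\eta$, and $\tr(\Lambda-TT^{\HH})\le\eta$. Put $F=[f_{il}]=X-W$. Lemma~\ref{lm:ps} and \eqref{eq:comm} give
\begin{equation}\label{eq:F}
\|\Lambda^{1/2}F\|_{\F}^2=\|(TT^{\HH})^{1/2}-\Lambda^{1/2}\|_{\F}^2\le\eta,
\qquad
\|\Lambda^{1/2}W-W\Lambda^{1/2}\|_{\F}^2\le2\eta .
\end{equation}

Complete $P$ to a unitary matrix $[P,P_\bot]$. Let $N_j$ consist of the first $j$ rows of $P_*^{\HH}P_\bot$, and let $F_j$ be the block of $F$ in the position of $W_j$. In both the spectral and the Frobenius norm,
\begin{equation}\label{eq:block}
\|\sin\Theta_j\|=\big\|[\,W_j+F_j,\ N_j\,]\big\| .
\end{equation}
Since $\sum_{j=i}^kg_j=\lambda_i$, we have
\begin{equation}\label{eq:small}
\sum_jg_j\|N_j\|_{\F}^2=\tr(\Lambda-TT^{\HH})\le\eta,\qquad
\sum_jg_j\|F_j\|_{\F}^2\le\|\Lambda^{1/2}F\|_{\F}^2\le\eta .
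\end{equation}
For $i<l$ we have $\lambda_i-\lambda_l\le2\sqrt{\lambda_i}\,(\sqrt{\lambda_i}-\sqrt{\lambda_l})$. By the Cauchy--Schwarz inequality and \eqref{eq:F}, the cross terms in $\sum_jg_j\|W_j+F_j\|_{\F}^2$ are therefore at most
\[
2\sum_{i<l}|f_{il}|\,|w_{il}|\,(\lambda_i-\lambda_l)
\le4\|\Lambda^{1/2}F\|_{\F}\,\|\Lambda^{1/2}W-W\Lambda^{1/2}\|_{\F}\le4\sqrt2\,\eta .
\]
Hence $\cS\le\cQ+(2+4\sqrt2)\eta$, and item (b) follows from Lemma~\ref{lm:upper}(a) and (b).

Finally, \eqref{eq:block} gives $\|\sin\Theta_j\|_2\le\|W_j\|_2+\|[F_j,N_j]\|_{\F}$. By Lemma~\ref{lm:upper}(c), \eqref{eq:small} and Minkowski's inequality,
\[
\sum_jg_j\|\sin\Theta_j\|_2^2\le\big(\sqrt{8\pi}+\sqrt2\big)^2\eta\le42\,\eta .
\]
The second inequality in item (c) follows from this one, because
\[
\sin^2\angle(\bp_j,\bu_j)=\sum_{i<j}|x_{ij}|^2+\sum_{i>j}|x_{ij}|^2\le\|\sin\Theta_{j-1}\|_2^2+\|\sin\Theta_j\|_2^2 ,
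\]
where the first term is absent for $j=1$.
\end{proof}

In the example of item (a), $\Theta_k$ has only one nonzero angle. The logarithm comes from the intermediate subspaces, and item (c) shows that their largest angles cannot account for it.

The other inequality in \cite[Theorem~3.1]{li26} concerns the residual $R=HP-P(P^{\HH}HP)$ and involves the spread $\lambda_1-\lambda_n$. A residual measure that involves neither gaps nor spread is
\[
\cE=\frac12\sum_{l=1}^k\bp_l^{\HH}\,|H-\mu_lI|\,\bp_l\ \ge\ \frac{\|R\|_{\F}^2}{2(\lambda_1-\lambda_n)} .
\]
Bounding it by the trace error costs the same logarithm.

\begin{corollary}\label{cor:res}
Under the assumptions of Theorem~\ref{thm:eig}, every Ritz basis satisfies $|\cE-\cS|\le\eta$. Hence the best constant in $\cE\le C\eta$ differs from $\Ce(H)$ by at most $1$.
\end{corollary}

\begin{proof}
Keep the notation of the preceding proof. Since $\sum_i|x_{il}|^2(\mu_l-\lambda_i)=0$ for each $l$, we have $\cE=\sum_{i,l}|x_{il}|^2(\mu_l-\lambda_i)^+$. Compare this with \eqref{eq:S} using
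\[
-\lambda_i^-\le(\lambda_l-\lambda_i^+)^+-(\mu_l-\lambda_i)^+\le\lambda_l-\mu_l .
\]
The claim follows, because $\sum_{i,l}|x_{il}|^2(\lambda_l-\mu_l)=\eta$ and $\sum_{i,l}|x_{il}|^2\lambda_i^-=\tr(T^{\HH}T-M)\le\eta$.
\end{proof}

\section{Truncated Polar Factors}\label{sec:pol}

Let $B\in\bbC^{n\times k}$ have rank $k<n$, singular values $\sigma_1\ge\cdots\ge\sigma_k$, and polar decomposition $B=P_*|B|$. In this section $g_j=\sigma_j-\sigma_{j+1}$ with $\sigma_{k+1}=0$, the entropy $h$ is formed from these gaps, and
\[
\eta=\|B\|_{\tr}-\Re\tr(P^{\HH}B)\quad\mbox{for $P\in\STM{k}{n}$}.
\]
For the full polar factor, expanding the square gives the elementary identity $\|(P-P_*)|B|^{1/2}\|_{\F}^2=2\eta$. Hence
\begin{equation}\label{eq:polsingle}
g_k\|P-P_*\|_{\F}^2\le2\eta ,
\end{equation}
so the factor in front of $\epsilon$ in \cite[Theorem~4.1(b)]{li26} can be replaced by $1$. As before, the substantial question is whether \eqref{eq:polsingle} extends to all levels at once.

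Assume $P^{\HH}B\succ0$, as in \cite[Theorem~4.1(b)]{li26}. Order orthonormal eigenvectors of $P^{\HH}B$ by decreasing eigenvalue, and let $\Pi_j$ be the orthogonal projector onto the span of the first $j$. Define $\Pi_{*j}$ in the same way from $|B|$. Then $P_*\Pi_{*j}$ is the partial isometry in the polar decomposition of the rank-$j$ truncated SVD of $B$, and $P\Pi_j$ is its counterpart for $PP^{\HH}B$. Let $\Cp(B)$ be the least $C$ such that, for all these $P$,
\begin{equation}\label{eq:polsum}
\cS_{\rm pol}:=\frac12\sum_{j=1}^kg_j\|P\Pi_j-P_*\Pi_{*j}\|_{\F}^2\le C\eta .
\end{equation}
The term $j=k$ is the one bounded in \eqref{eq:polsingle}.

\begin{theorem}\label{thm:pol}
For every $B\in\bbC^{n\times k}$ of rank $k<n$, and with an absolute constant $c$,
\[
\max\{1,\gamma h-4\}\le\Cp(B)\le\min\{\gamma\log k+3,\ c(1+h)\}.
\]
\end{theorem}

\begin{proof}
After multiplying $B$, $P$ and $P_*$ on the right by one unitary matrix, we may assume $B=P_*\Lambda$, where $\Lambda$ is diagonal with entries $\lambda_i=\sigma_i$. Write $A=P^{\HH}B=WMW^{\HH}$, using the chosen eigenvectors. Since $A^2=B^{\HH}PP^{\HH}B\preceq\Lambda^2$ and the square root is operator monotone, $A\preceq\Lambda$. Thus $(\Lambda,M,W)$ is an ordered triple with the same $\eta$.

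From $P^{\HH}P_*=A\Lambda^{-1}$ we get
\[
\frac12\|P\Pi_j-P_*\Pi_{*j}\|_{\F}^2=j-\sum_{i,l\le j}|w_{il}|^2\frac{\mu_l}{\lambda_i}.
\]
Multiply by $g_j$ and sum. We have $\sum_jjg_j=\tr\Lambda=\eta+\sum_{i,l}|w_{il}|^2\mu_l$ and $\sum_{j\ge\max\{i,l\}}g_j=\min\{\lambda_i,\lambda_l\}$, so
\begin{equation}\label{eq:polid}
\cS_{\rm pol}=\eta+\sum_{i<l}|w_{il}|^2\,\frac{\mu_l}{\lambda_i}\,(\lambda_i-\lambda_l).
\end{equation}
Here $0<\mu_l\le\lambda_l\le\lambda_i$. With $E=\Lambda-A$, it follows that
\begin{align*}
0\le\cQ+\eta-\cS_{\rm pol}
&=\sum_{i<l}|w_{il}|^2\frac{(\lambda_i-\mu_l)(\lambda_i-\lambda_l)}{\lambda_i}\\
&\le\sum_{i,l}|w_{il}|^2\frac{(\lambda_i-\mu_l)^2}{\lambda_i}
=\tr(E\Lambda^{-1}E)\le\tr E=\eta ,
\end{align*}
where the last inequality uses $0\preceq E\preceq\Lambda$. Therefore
\begin{equation}\label{eq:polQ}
\cQ\le\cS_{\rm pol}\le\cQ+\eta ,
\end{equation}
and the upper bounds follow from Lemma~\ref{lm:upper}.

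For the lower bounds, take $M$ from \eqref{eq:mu}. The nondegenerate intervals $[\mu_j^2,\lambda_j^2]$ are disjoint. The argument for \eqref{eq:rank1} thus provides a new vector $\bv$ and a new orthogonal $W$ with
\[
\Lambda^2-\bv\bv^{\T}=WM^2W^{\T}.
\]
Put $A=WMW^{\T}$ and $X=\Lambda^{-1}A$. Then $I-XX^{\HH}=\Lambda^{-1}\bv\bv^{\T}\Lambda^{-1}$, so $I-X^{\HH}X=\bd\bd^{\HH}$ for some $\bd$. Because $n>k$, there is a unit vector $\bu$ orthogonal to the columns of $B$. The matrix
\[
P=P_*X+\bu\bd^{\HH}
\]
lies in $\STM{k}{n}$ and has $P^{\HH}B=A\succ0$ and $\eta=\alpha L>0$. By \eqref{eq:polid}, $\Cp(B)\ge1$.

It remains to estimate $\cD$ for the triple $(\Lambda,M,W)$. Let $x,y>0$, so that $z^2$ is in the upper half-plane. Apply the rank-one case of Lemma~\ref{lm:phase} to $(\Lambda^2,M^2,W)$ at $z^2$. With $\xi$ formed from $\Lambda$ and $M$, the angle that occurs is
\[
\Im\sum_l\int_{\mu_l^2}^{\lambda_l^2}\frac{ds}{s-z^2}
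=\Im\int_0^\infty\xi(t)\Big(\frac1{t-z}-\frac1{-t-z}\Big)dt=\omega_f(z),
\]
where $f(t)=\xi(t)-\xi(-t)$. Hence
\begin{equation}\label{eq:sq}
\sum_{i,l}|w_{il}|^2K_{z^2}(\lambda_i^2,\mu_l^2)=\sin^2\omega_f(z).
\end{equation}
For distinct $s,t>0$, partial fractions give
\[
K_{z^2}(s^2,t^2)=\frac{(s^2-t^2)^2}{4st}
\Big(\frac y{|s-z|^2}-\frac y{|s+z|^2}\Big)\Big(\frac y{|t-z|^2}-\frac y{|t+z|^2}\Big).
\]
The right-hand side is even in $x$, so \eqref{eq:conv} yields
\begin{align*}
\iint_{x,y>0}K_{z^2}(s^2,t^2)\,\frac{dx\,dy}y
&=\frac{\pi^2(s^2-t^2)^2}{8st}\Big(\frac1{|s-t|}-\frac1{s+t}\Big)\\
&=\frac{\pi^2|s^2-t^2|}{4\max\{s,t\}}\le\frac{\pi^2}2|s-t| .
\end{align*}
For $s=t$ the kernel vanishes. Now integrate \eqref{eq:sq} over the quadrant. Since $\cI\subset(0,\infty)$, $f=\xi$ on $\cI$, and $|f|\le1$, Lemma~\ref{lm:lower} gives
\[
\cD\ge\frac1{\pi^2}\iint_{x,y>0}\sin^2\omega_f(z)\,\frac{dx\,dy}y\ge(\gamma h-3)\,\eta .
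\]
Together with \eqref{eq:QD} and \eqref{eq:polQ}, this proves $\Cp(B)\ge\gamma h-4$.
\end{proof}

Since equal gaps have $h=\log k$, the two theorems determine the worst cases.

\begin{corollary}
For all $1\le k<n$,
\begin{align*}
\gamma\log k-4&\le\sup_H\Ce(H)\le\gamma\log k+9,\\
\gamma\log k-4&\le\sup_B\Cp(B)\le\gamma\log k+3,
\end{align*}
where $H$ ranges over the $n\times n$ Hermitian matrices with $\lambda_k>\lambda_{k+1}$ and $B$ over the $n\times k$ matrices of rank $k$.
\end{corollary}

\section{Concluding Remarks}\label{sec:concl}

The trace error bounds in \cite{li26} extend from one eigenspace or polar factor to all $k$ nested ones at once. The worst-case cost is a factor $\gamma\log k+O(1)$, and the cost stays bounded on a family of matrices exactly when the gap entropy $h$ does. The examples need only $n=k+1$ and can be chosen real when the data are real, so the results hold over both fields.

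We have not optimized the additive constants. The lower bound $\gamma h-4$ is informative only for large $h$, while the upper bound $\gamma\log k+9$ is below $13$ for all $k\le10^7$. When $h$ is much smaller than $\log k$, we have determined the best constants only up to absolute factors. Whether they equal $\gamma h+O(1)$ for every matrix is left open.

{\small
\begin{thebibliography}{99}

\bibitem{alpe} A.~B. Aleksandrov and V.~V. Peller, Functions of operators under perturbations of class $S_p$, \emph{J. Funct. Anal.}, 258 (2010). arXiv:0908.3623.

\bibitem{ande} P.~W. Anderson, Infrared catastrophe in Fermi gases with local scattering potentials, \emph{Phys. Rev. Lett.}, 18 (1967), 1049--1051.

\bibitem{carl} L.~Carleson, Sets of uniqueness for functions regular in the unit circle, \emph{Acta Math.}, 87 (1952), 325--345.

\bibitem{garn} J.~B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, New York, 1981.

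\bibitem{gekm} M.~Gebert, H.~K\"uttler, and P.~M\"uller, Anderson's orthogonality catastrophe, \emph{Comm. Math. Phys.}, 329 (2014). arXiv:1302.6124.

\bibitem{knar} A.~V. Knyazev and M.~E. Argentati, Rayleigh--Ritz majorization error bounds with applications to FEM, \emph{SIAM J. Matrix Anal. Appl.}, 31 (2010). arXiv:math/0701784.

\bibitem{kove} J.~Kova\v{c}-Striko and K.~Veseli\'c, Some remarks on the spectra of Hermitian matrices, \emph{Linear Algebra Appl.}, 145 (1991), 221--229.

\bibitem{krei} M.~G. Krein, On the trace formula in perturbation theory, \emph{Mat. Sbornik}, 33 (1953), 597--626.

\bibitem{kuos} H.~K\"uttler, P.~Otte, and W.~Spitzer, Anderson's orthogonality catastrophe for one-dimensional systems, \emph{Ann. Henri Poincar\'e}, 15 (2014), 1655--1696.

\bibitem{li04} R.-C. Li, Accuracy of computed eigenvectors via optimizing a Rayleigh quotient, \emph{BIT}, 44 (2004), 585--593.

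\bibitem{li26} R.-C. Li, Approximations of extremal eigenspace and orthonormal polar factor, arXiv:2601.04479, 2026.

\bibitem{naka} Y.~Nakatsukasa, Sharp error bounds for Ritz vectors and approximate singular vectors, \emph{Math. Comp.}, 89 (2020). arXiv:1810.02532.

\bibitem{ovtc} E.~Ovtchinnikov, Cluster robust error estimates for the Rayleigh--Ritz approximation I: Estimates for invariant subspaces, \emph{Linear Algebra Appl.}, 415 (2006), 167--187.

\bibitem{post} R.~T. Powers and E.~St\o rmer, Free states of the canonical anticommutation relations, \emph{Comm. Math. Phys.}, 16 (1970), 1--33.

\bibitem{wckq} D.~Wang, W.~Chen, S.~Z. Khong, and L.~Qiu, On the phases of a complex matrix, \emph{Linear Algebra Appl.}, 593 (2020), 152--179.

\bibitem{wein} H.~F. Weinberger, \emph{Variational Methods for Eigenvalue Approximation}, SIAM, Philadelphia, 1974.

\end{thebibliography}
}

\end{document}
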